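# Generic Identification of the Graph and Utilities from One Agent's 2N Iterates in Distributed Quadratic Optimisation

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $N$ agents maximise a sum of scalar quadratic utilities by consensus-based, constant step-size gradient descent, each agent can extrapolate about $2N$ of its own iterates to a biased estimate of the optimum. This paper asks what else those iterates contain. We assume zero initial values and a symmetric, positive definite, stochastic weight matrix on a connected graph. The matrix is unknown but belongs to a known countable family, such as all those with rational entries. We prove that, for almost all utilities, any one agent that knows $N$ and its own utility can determine from its first $2N$ iterates the whole weighted graph and every other utility, up to relabelling. It therefore obtains the exact optimum at any stable step-size. If the family contains two networks of size $N$ that differ by more than a relabelling, $2N-1$ iterates do not suffice. The proof rests on a uniqueness theorem for the multiplicative inverse eigenvalue problem. For rational weights and utilities drawn from a fine grid, identification survives quantisation to polynomially many bits. The decoder is an exhaustive search and is not claimed to be efficient.**

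## I. INTRODUCTION

In smart transportation and smart grids, a group of devices often has to agree on one decision without a coordinator. The vehicles of a convoy, for example, may choose a common velocity by repeatedly averaging with their neighbours and taking a gradient step on their own utilities. Each vehicle sees only a mixture of the values around it, and usually does not know how the rest of the convoy is connected.

Philip, Alpcan, Jin and Palaniswami [1] showed how to shorten this process for quadratic utilities. Each agent fits a linear recurrence to about $2N$ of its iterates and reads off the limit, which differs from the optimum by a bias depending on the step-size. The recurrence is then discarded. They remark that its order depends on the utilities and on the graph. We ask how much of the utilities and the graph can be recovered from it.

One might expect very little. The recurrence gives only the $N$ eigenvalues of the iteration matrix. Over the complex numbers, any $N$ eigenvalues can be produced by any positive definite weight matrix, given suitable curvatures of the utilities [10]. However, the agent also knows its own curvature. We show that this one extra number generically removes all the ambiguity.

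### A. Contributions

Our main tool is an inverse eigenvalue theorem (Theorem 1 and Corollary 1). Let $W$ belong to a countable family of positive definite stochastic matrices with connected graphs, and let $D$ be a generic diagonal matrix. Then the spectrum of $DW$ and one entry of $D$ determine both $W$ and $D$, up to relabelling. The weights need not be generic, and the graph needs no special structure.

Next, we apply this to the algorithm of [1], started from zero. For almost all utilities, $2N$ iterates of one agent determine the graph, the weights, the utilities and the exact optimum (Theorem 2). One more iterate removes the need to know $N$. Private initial values do not hide the graph or the curvatures.

The number $2N$ is sharp. Any two different networks of size $N$ are indistinguishable for $2N-1$ iterations on open sets of utilities, on which their optima differ (Theorem 3).

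Finally, for the weights used in [1] (when positive definite) and utilities drawn from a sufficiently fine grid, $O(N^3)$ bits per message suffice for identification with high probability (Theorem 4).

### B. Literature Review

The bias of constant step-size decentralised gradient descent is analysed in [2]. Extrapolation by a minimal polynomial was developed for consensus in [3], [4] and carried over to quadratic optimisation in [1]. The exact optimum can also be found by changing the protocol, for instance by running finite-time consensus on the coefficients of the utilities. Here the protocol is left unchanged. Spectra estimated from a few nodes are used in [5] to infer aggregate properties of a network.

The closest work on privacy is [6], where a passive agent reconstructs the data of distant agents. That attack assumes the graph and weight matrix are known, and treats gradients as constant up to noise. The authors of [7] infer the neighbours of a target when these all lie in the attacker's own neighbourhood. We recover the entire graph from any position, with unknown curvatures, although only for scalar quadratics and without an efficient algorithm.

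The topology identification theory of [8] assumes known node dynamics and allows arbitrary real weights. For identical single-input single-output nodes, it shows that all nodes must be measured or all must be excited. We measure one node and inject nothing. What makes this possible is that the nodes differ and the set of candidate weights is countable. In [9], a graph and a potential are recovered from eigenvalues together with the values of eigenfunctions on a boundary set, under a structural condition on the graph. Theorem 1 uses no eigenvector data.

Friedland [10], [11] proved that, for a *known* matrix with nonzero principal minors, the multiplicative inverse eigenvalue problem has between one and $N!$ complex solutions. Lemma 1(a) below is essentially his. The idea that a generic measurement can determine an unknown graph, through the algebraic variety on which it lies, appears in the rigidity theorem of Gortler, Theran and Thurston [12]. To our knowledge, Theorem 1 and its consequences are new.

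### C. Notation

$W_S$ is the principal submatrix of $W$ on the index set $S$, and $W_{-j}$ is $W$ without row and column $j$. The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry, and the matrix is *connected* if its graph is. Positive definite (PD) matrices are real and symmetric. A PD matrix is connected if and only if its inverse is. We write $e_1$ for the first unit vector, $\mathbf 1$ for the all-ones vector and $\partial_j=\partial/\partial d_j$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

Section II gives the model. Section III proves the inverse eigenvalue theorem, and Section IV derives the $2N$ threshold. Section V treats quantisation, Section VI gives an example, and Section VII concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Inter-Agent Communication Model

A *weight matrix* is a connected PD matrix $W$ with nonnegative entries and $W\mathbf 1=\mathbf 1$. Its graph is the static communication graph. The agents know a finite or countable family $\mathcal W$ of weight matrices that contains $W$.

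The weights in [1] are $W=I-L/\bar N$, where $L$ is the graph Laplacian and $\bar N\ge N$. The largest eigenvalue of $L$ is at most $N$, with equality only if the complement of the graph is disconnected [13]. These weights are therefore PD for every connected graph if $\bar N>N$, and for every connected graph with connected complement if $\bar N=N$.

### B. The Optimisation Problem

Agent $j$ has the utility $\frac{a_j}{2}x^2+c_jx$. The sum of the utilities is maximised at $x^*=-\sum_j c_j/\sum_j a_j$. With a known step-size $\alpha>0$, the algorithm of [1] is

$$x(k+1)=Bx(k)+\alpha c,\qquad B=\operatorname{Diag}(d)\,W,\qquad d_j=1+\alpha a_j. \tag{1}$$

The data $(a,c)$ are *admissible* if $-2/\alpha<a_j<0$, that is, $|d_j|<1$, for all $j$. The iterates then converge to $x_{\rm limit}=\alpha(I-B)^{-1}c$. Unless stated otherwise, $x(0)=0$.

### C. The Identification Problem

An *instance* is a triple $(W,a,c)$ with admissible data. We call the observing agent 1. Its *record of length $T$* is

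$$\big(a_1,\ x_1(1),\dots,x_1(T)\big).$$

The record includes $c_1=x_1(1)/\alpha$, but not the individual messages of the neighbours. A *relabelling*, meaning a permutation of agents $2,\dots,N$, does not change the record. We ask when the record determines the instance up to relabelling.

## III. WHAT THE CHARACTERISTIC POLYNOMIAL DETERMINES

For an $N\times N$ matrix $W$, put

$$\chi_W(z;d)=\det\big(zI-\operatorname{Diag}(d)W\big)=\sum_{k=0}^N(-1)^k\gamma_k(d)z^{N-k},\qquad \gamma_k(d)=\sum_{|S|=k}\det W_S\prod_{j\in S}d_j .$$

Two operations on the pair $(W,d)$ preserve both $\chi_W$ and $d_1$. One is relabelling. The other replaces $(W,d)$ by $(\Delta W\Delta,\Delta^{-2}d)$, where $\Delta$ is real, diagonal and invertible, and $\Delta_{11}=\pm1$. Pairs related by these operations are *equivalent*.

**Theorem 1:** *Let $W,W'$ be $N\times N$ PD matrices, with $W$ connected. Let $d_1,\dots,d_N$ be independent indeterminates and let $K$ be an algebraic closure of $\mathbb C(d)$. If $d'\in K^N$ satisfies*

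$$d'_1=d_1,\qquad \chi_{W'}(z;d')=\chi_W(z;d), \tag{2}$$

*then $(W',d')$ is equivalent to $(W,d)$.*

**Corollary 1:** *For any $N\times N$ weight matrices $W,W'$, there is a nonzero polynomial $g_{W,W'}$ of degree at most $N!$ with the following property. If $d,d'\in\mathbb C^N$ satisfy (2) and $g_{W,W'}(d)\ne0$, then $(W',d')$ is a relabelling of $(W,d)$.*

### A. Two Lemmas

For PD $W$ and $R=(zW^{-1}-\operatorname{Diag}(d))^{-1}$, we have

$$\chi_W=\det W\,\det\big(zW^{-1}-\operatorname{Diag}(d)\big),\qquad \partial_j\log\chi_W=-R_{jj},\qquad \partial_lR_{ij}=R_{il}R_{lj}. \tag{3}$$

**Lemma 1:** *Let $W$ be PD.*

*(a) The map $d\mapsto(\gamma_1,\dots,\gamma_N)$ from $\mathbb C^N$ to itself is proper and has finite fibres. As functions of $z$, the $\partial_j\chi_W$ are linearly independent over any extension of $\mathbb C(d)$, and so are the $R_{jj}$.*

*(b) Let $\nu$ be a valuation, trivial on $\mathbb C$, of a field containing nonzero elements $d_j,d'_j$. If $W'$ is PD and $\chi_W(z;d)=\chi_{W'}(z;d')$, then the multisets $\{\nu(d_j)\}$ and $\{\nu(d'_j)\}$ are equal.*

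*(c) If $W$ is connected, $\chi_W$ is irreducible in $\mathbb C[z,d]$.*

*Proof:* (a) If $d\ne0$ has support $S$, then $\gamma_{|S|}(d)=\det W_S\prod_{j\in S}d_j\neq0$. The $\gamma_k$ are homogeneous, so the map is proper. Its fibres are compact algebraic sets, and hence finite. Its Jacobian determinant is therefore not identically zero, which is the stated independence.

(b) Order the indices so that $\nu(d_j)$ is nondecreasing. Then $\nu(\gamma_k)\ge\sum_{j\le k}\nu(d_j)$. Equality holds if $k\in\{0,N\}$ or $\nu(d_k)<\nu(d_{k+1})$, because one term of $\gamma_k$ then has strictly least valuation. So the $\nu(d_j)$ are the slopes of the lower convex hull of the points $(k,\nu(\gamma_k))$. This hull depends only on the polynomial.

(c) The polynomial $\chi_W$ is homogeneous in $(z,d)$ and is not divisible by $z$, so every nonconstant factor involves some $d_j$. It has degree one in each $d_j$, so a nontrivial factorisation splits these variables into two nonempty classes. For $j,l$ in different classes, (3) gives $0=\partial_j\partial_l\log\chi_W=-R_{jl}^2$. Since $zR\to W$ as $z\to\infty$, we get $W_{jl}=0$, which contradicts connectivity. □

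The second lemma says that the effect of attaching one more agent in two different ways cannot be reconciled by adjusting $d_2,\dots,d_n$, even to first order.

**Lemma 2:** *Let $Q$ be a connected $n\times n$ PD matrix and $R=(zQ-\operatorname{Diag}(d))^{-1}$. Let $t,t'\in\mathbb R^n$ with $t_1\ne0$. Suppose that*

$$\sum_{j=2}^n y_jR_{jj}=t^TRt-t'^TRt' \tag{4}$$

*for some $y_j\in\mathbb C(d_2,\dots,d_n)$. Then $t'=\pm t$.*

*Proof:* We first show that an identity of the form (4) is inherited when an index $k\ne1$ is deleted from $Q$, $t$ and $t'$. Expand in $u=1/d_k$. For $j,l\ne k$,

$$R_{kk}=-u+O(u^2),\qquad R_{jk}=O(u),\qquad R_{jl}=\tilde R_{jl}+O(u),$$

where $\tilde R$ is formed from $Q_{-k}$. With $\tilde y=-uy_k$, the left side of (4) is

$$\sum_{j\ne1,k}y_j\big(\tilde R_{jj}+O(u)\big)+\tilde y\,\big(1+O(u)\big),$$

and the right side is regular at $u=0$. The $\tilde R_{jj}$ are independent by Lemma 1(a) and vanish at $z=\infty$, so they remain independent together with the constant function 1. Hence neither the $y_j$ with $j\neq k$ nor $\tilde y$ has a pole at $u=0$. Setting $u=0$ and letting $z\to\infty$ shows that $\tilde y$ vanishes at $u=0$. What remains is (4) for $Q_{-k}$. This argument does not use connectivity, so it can be repeated.

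Deleting every index except 1 gives $t_1^2=t_1'^2$. After changing the sign of $t'$ if necessary, $p=t-t'$ and $r=t+t'$ satisfy $p_1=0$ and $r_1\ne0$.

Suppose that $p\neq0$. Take a shortest path in the graph of $Q$ from 1 to the support of $p$. Delete all other indices and number the path $1,\dots,m$. Now $Q$ is tridiagonal with nonzero entries next to the diagonal, and $p_m$ is the only nonzero entry of $p$. Put $\phi=Re_1$. The $y_j$ do not involve $d_1$, so differentiating (4) with respect to $d_1$ gives

$$\sum_{j=2}^m y_j\phi_j^2=p_m\phi_m\,r^T\phi. \tag{5}$$

With $U=\operatorname{Diag}(d)^{-1}$, we have $R=-\sum_{k\ge0}z^k(UQ)^kU$. The two lowest terms of $\phi_j$ come from the direct walk from 1 to $j$ and from that walk with one loop inserted:

$$\phi_j=-A_jz^{j-1}\big(1+b_jz+O(z^2)\big),\qquad A_j=\frac{Q_{12}\cdots Q_{j-1,j}}{d_1\cdots d_j},\qquad b_j=\sum_{i\le j}\frac{Q_{ii}}{d_i}.$$

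The right side of (5) is therefore a nonzero multiple of

$$z^{m-1}\Big(1+\Big(b_m+b_1+\frac{r_2Q_{12}}{r_1d_2}\Big)z+O(z^2)\Big).$$

Let $h\ge2$ be the least index with $y_h\ne0$. The left side is a nonzero multiple of $z^{2h-2}(1+2b_hz+O(z^2))$. Hence $m=2h-1>h\geq 2$, and

$$b_m+b_1+\frac{r_2Q_{12}}{r_1d_2}=2b_h.$$

Only $b_m$ involves $d_m$, and it does so because $Q_{mm}>0$. This is a contradiction, so $p=0$. □

### B. Proof of Theorem 1

We use induction on $N$. The case $N=1$ is immediate, so let $N\ge2$ and $n=N-1$. The $d'_j$ are nonzero because $\gamma_N(d)\ne0$.

We may replace either pair by an equivalent one. We may also replace both pairs by $(W^{-1},1/d)$ and $(W'^{-1},1/d')$, with reciprocals taken entrywise. This inverts all eigenvalues and preserves both the hypothesis and the conclusion.

*Step 1: Choice of an agent to remove.* Since $W$ is PD and its first row has a nonzero off-diagonal entry, $W_{11}(W^{-1})_{11}>1$. But $\sum_jW_{1j}(W^{-1})_{1j}=1$. So some $j\ne1$ is adjacent to 1 in both $W$ and $W^{-1}$. Label it $N$.

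At least one of $W_{-N}$ and $(W^{-1})_{-N}$ is connected. To see this, suppose that $W_{-N}$ has two or more components. Each contains a neighbour of $N$. The inverse of $(W^{-1})_{-N}$ is

$$S=W_{-N}-ww^T/W_{NN},\qquad w=(W_{jN})_{j\le n}.$$

In $S$, neighbours of $N$ from different components of $W_{-N}$ are adjacent, so all neighbours of $N$ lie in one component of $S$. Every other vertex has a shortest path in $W_{-N}$ to the set of these neighbours, and the edges of that path are unchanged in $S$. So $S$ is connected, and hence so is $(W^{-1})_{-N}$.

Inverting if necessary, we may assume that $V=W_{-N}$ is connected. Put $Q=V^{-1}$. After scaling index $N$,

$$W=\begin{pmatrix}V&Vt\\ t^TV&1+t^TVt\end{pmatrix},\qquad W^{-1}=\begin{pmatrix}Q+tt^T&-t\\-t^T&1\end{pmatrix}, \tag{6}$$

and $t_1\ne0$ by the choice of $N$.

*Step 2: The elements $d'_2,\dots,d'_N$ do not depend on $d_1$.* Let $F_0$ be the algebraic closure of $\mathbb C(d_2,\dots,d_N)$ in $K$. Suppose that $d'_l\notin F_0$ for some $l\ge2$. Then $K$ has a valuation $\nu$, trivial on $F_0$, with $\nu(d'_l)<0$. By Lemma 1(b),

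$$\{\nu(d_1),0,\dots,0\}=\{\nu(d'_1),\nu(d'_2),\dots,\nu(d'_N)\}.$$

Since $d'_1=d_1$, this forces $\nu(d'_l)=0$, a contradiction. So $d'_2,\dots,d'_N\in F_0$.

*Step 3: Order zero in $d_N$.* Put $\varepsilon=d_N$. Let $F_1\subset F_2$ be the algebraic closures of $\mathbb C(d_2,\dots,d_n)$ and $\mathbb C(d_1,\dots,d_n)$. Embed $K$ in the algebraically closed field of Puiseux series in $\varepsilon$ over $F_2$. The series over $F_1$ also form an algebraically closed field, so by Step 2 the coefficients of $d'_2,\dots,d'_N$ lie in $F_1$. We write $o(\varepsilon^\theta)$ for a series of order greater than $\theta$.

By Lemma 1(b), exactly one $d'_l$ has order one, and the others have order zero. As $l\neq1$, we may label it $N$. Write $\varepsilon'=d'_N$.

Setting $\varepsilon=0$ in (2) and dividing by $z$ gives (2) for $V$ and $W'_{-N}$. By the induction hypothesis, after an equivalence,

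$$W'_{-N}=V,\qquad d'_j=d_j+o(1)\quad(j\le n).$$

After scaling index $N$, the matrix $W'$ has the form (6) with some $t'$ in place of $t$. In particular $\det W'=\det W=\det V$. The constant terms in (2) then give $\varepsilon'=\varepsilon+o(\varepsilon)$.

*Step 4: Order one in $d_N$.* Let $D=\operatorname{Diag}(d_1,\dots,d_n)$, $D'=\operatorname{Diag}(d'_1,\dots,d'_n)$ and $R=(zQ-D)^{-1}$. Taking a Schur complement in (3) and (6) gives

$$\chi_W(z;d)=\det V\,(z-\varepsilon)\det\Big(zQ-D-\frac{\varepsilon z}{z-\varepsilon}\,tt^T\Big),$$

and likewise for $W'$. Expanding with coefficients in $F_2(z)$, equation (2) becomes

$$1-\varepsilon\,t^TRt+o(\varepsilon)=\det\big(I-R(D'-D)-\varepsilon Rt't'^T\big)+o(\varepsilon). \tag{7}$$

If $D'-D$ had order $\theta\in(0,1)$, the coefficient of $\varepsilon^\theta$ in (7) would be a nontrivial linear relation among the $R_{jj}$. Lemma 1(a) excludes this. Hence

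$$d'_j=d_j+\varepsilon y_j+o(\varepsilon)\quad (j\le n),\qquad y_1=0,\quad y_j\in F_1.$$

The coefficient of $\varepsilon$ in (7) is now exactly (4). By Lemma 1(a), this linear system for the $y_j$ has a unique solution, so $y_j\in\mathbb C(d_1,\dots,d_n)\cap F_1=\mathbb C(d_2,\dots,d_n)$. Lemma 2 gives $t'=\pm t$. Changing the sign of index $N$ if necessary, we have $W'=W$.

*Step 5: $d'=d$.* Every entry of $d'-d$ has positive order. If $d'\neq d$, the lowest-order term of $\chi_W(z;d')-\chi_W(z;d)=0$ is a nontrivial linear relation among the polynomials $\partial_j\chi_W|_{\varepsilon=0}$.

For $j\le n$ these equal $z\,\partial_j\chi_V$, so they are independent and vanish at $z=0$. The remaining one takes the nonzero value $(-1)^N d_1\cdots d_n\det W$ at $z=0$. So no such relation exists, and $d'=d$. □

### C. Proof of Corollary 1

The solutions of (2) form an algebraic set $Z\subset\mathbb C^{2N-1}$, defined by equations of degrees at most $1,2,\dots,N$. By Lemma 1(a), the projection of $Z$ to $d$ has finite fibres.

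Consider an irreducible component of $Z$ whose projection is dense. Its function field is a finite extension of $\mathbb C(d)$, so Theorem 1 applies. After a relabelling, $W'=\Delta W\Delta$, and $d'=\Delta^{-2}d$ on the whole component.

Put $\rho_j=|\Delta_{jj}|$. Both matrices are nonnegative, so $W'_{jl}=\rho_j\rho_lW_{jl}$. The row sums of $W'$ give $(W\rho)_j=1/\rho_j$. Therefore

$$(\rho-\mathbf 1)^TW(\rho-\mathbf 1)=-\sum_j\frac{(\rho_j-1)^2}{\rho_j}\le0.$$

Since $W$ is PD, $\rho=\mathbf 1$. So $W'=W$ and $d'=d$ on this component.

For the other components we use three standard facts [14]. The degrees of the components of $Z$ sum to at most $N!$, by Bézout's inequality. Linear projection does not increase degree. A proper subvariety lies in a hypersurface of no larger degree. Thus each remaining component projects into a hypersurface, and we take $g_{W,W'}$ to be the product of their equations. □

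## IV. IDENTIFICATION IN A FINITE NUMBER OF ITERATIONS

The increments of agent 1 satisfy

$$s_k:=x_1(k+1)-x_1(k)=e_1^TB^kb,\qquad b=\alpha c+(B-I)x(0).$$

Let $H_m=(s_{i+j})_{0\le i,j<m}$, and let $\Gamma$ be the matrix with rows $e_1^TB^k$ for $0\le k<N$.

**Theorem 2:** *Let $\mathcal W$ be a finite or countable family of weight matrices, and let $W\in\mathcal W$ have size $N$. For all admissible $(a,c)$ outside a set of Lebesgue measure zero, the following hold.*

*(i) Every instance $(W',a',c')$ of size $N$, with $W'\in\mathcal W$ and the same record of length $2N$, is a relabelling of $(W,a,c)$. In particular, it has the same optimum.*

*(ii) $N$ is the least $m$ for which $H_{m+1}$ is singular. Hence one rule, which is not told $N$, identifies almost every instance after $2N+1$ iterations.*

*(iii) Let $x(0)$ instead be any fixed vector, on which the exceptional set may depend. Suppose that an instance of size $N$ with $W'\in\mathcal W$, started from any initial vector, gives the same $a_1$ and $x_1(0),\dots,x_1(2N)$. Then $(W',a')$ is a relabelling of $(W,a)$.*

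### A. Proof of Theorem 2

By Lemma 1(c) and Gauss's lemma, the characteristic polynomial of $B$ is irreducible over $\mathbb C(d)$. So $B$ has distinct eigenvalues $z_i$, and it has no nontrivial invariant subspace over that field. The rows of $\Gamma$ span a nonzero invariant subspace, so $\det\Gamma\not\equiv0$.

It follows that, for generic $d$, every sequence $s_k=\sum_i\beta_iz_i^k$ arises from some complex $c$. If exactly $m$ of the $\beta_i$ are nonzero, then

$$\det H_m=\prod_i\beta_i\prod_{i<l}(z_i-z_l)^2\ne0,$$

with the products taken over those $m$ indices. So $\det H_m$ is a nonzero polynomial in $(d,c)$ for each $m\le N$.

We exclude the zero sets of these polynomials and of all $g_{W,W'}$ with $W'\in\mathcal W$ of size $N$. This is a countable union of null sets. By the Cayley–Hamilton theorem $H_{N+1}$ is singular, and it involves only the iterates up to time $2N+1$. Together with (i), this proves (ii).

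Now consider a second instance as in (i) or (iii). It has the same $s_0,\dots,s_{2N-1}$. The coefficients of either characteristic polynomial give a monic recurrence of order $N$ for these numbers. Since $H_N$ is nonsingular, there is only one such recurrence. Hence (2) holds, and Corollary 1 shows that $(W',a')$ is a relabelling of $(W,a)$. This proves (iii).

For (i), relabel so that $B'=B$. The matrix $\Gamma$ is a factor of $H_N$, so it is invertible. Then $\alpha\Gamma c=(s_0,\dots,s_{N-1})^T=\alpha\Gamma c'$ gives $c'=c$. □

*Remark 1:* The proof gives a decoder. The agent computes the recurrence as in [1], searches $\mathcal W$ for a matrix $W'$ for which (2) has a solution, and then solves a linear system for $c$.

*Remark 2:* Part (iii) cannot be extended to $c$. For any $v$ with $v_1=0$, replacing $(x(0),\alpha c)$ by $(x(0)+v,\ \alpha c+(I-B)v)$ leaves the trajectory of agent 1 unchanged. Private initial values thus mask the linear terms, but neither the topology nor the curvatures.

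*Remark 3:* Neither positive definiteness nor the exceptional set can simply be dropped. For the singular matrix $W=\mathbf 1\mathbf 1^T/N$, the record depends on the other agents only through $\sum_ja_j$ and $\sum_jc_j$. Likewise, suppose that two leaves $j,l\ne1$ are attached to the same agent with equal weights, and that $a_j=a_l$. Then $c_j$ and $c_l$ enter the record only through their sum.

### B. One Iteration Fewer Is Not Enough

**Theorem 3:** *Let $W,W'$ be $N\times N$ weight matrices that are not relabellings of each other. There are nonempty open sets $\Omega,\Omega'$ of admissible data, and a diffeomorphism $(a,c)\mapsto(a',c')$ between them, with the following property. The instances $(W,a,c)$ and $(W',a',c')$ have the same record of length $2N-1$, but they have different optima and different limits at agent 1.*

Consequently, no rule that uses $2N-1$ iterates returns the optimum, or even the biased limit, for almost all data on both networks.

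*Proof:* Take the $2N$ parameters $\omega=(d,\ d'_2,\dots,d'_N,\ \tau)$, and put $d'_1=d_1$. Write $\chi=\chi_W(z;d)$ and $\chi'=\chi_{W'}(z;d')$. These polynomials are irreducible and distinct, so they are coprime for generic $\omega$. We restrict to generic $\omega$ for which, in addition, $\tau$, $g_{W,W'}(d)$, $g_{W',W}(d')$, $\det\Gamma$ and $\det\Gamma'$ are all nonzero.

There are unique polynomials $P,P'$ of degree less than $N$ with $P\chi'-P'\chi=\tau$. Since $\Gamma$ and $\Gamma'$ are invertible, there are unique $c,c'$ with

$$\alpha e_1^T(zI-B)^{-1}c=P/\chi,\qquad \alpha e_1^T(zI-B')^{-1}c'=P'/\chi'.$$

These vectors are rational functions of $\omega$ with real coefficients. Subtracting gives

$$\sum_{k\ge0}(s_k-s'_k)z^{-k-1}=\frac{\tau}{\chi\chi'}=O(z^{-2N}).$$

So $s_k=s'_k$ for $k\le2N-2$, and the records of length $2N-1$ agree. For admissible data, the limits at agent 1 differ by $\tau/(\chi(1)\chi'(1))\ne0$.

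Next we show that $\omega\mapsto(d,c)$ has finite fibres. The pair $(d,c)$ determines $\chi$ and $P$. It therefore determines $h=(\chi'-\chi)/\tau$, which is the inverse of $P$ modulo $\chi$ and has degree less than $N$. So $\chi'$ lies on the known line $\chi+\mathbb Ch$.

The polynomials $\chi_{W'}(z;d')$ with $d'_1=d_1$ form a closed algebraic set, being the image of an affine space under a proper polynomial map. By Corollary 1, this set does not contain $\chi$. It therefore meets the line in finitely many points. Each point fixes $\tau$ and, by Lemma 1(a), leaves finitely many $d'$.

Hence $\omega\mapsto(d,c)$ has a generically nonzero Jacobian. By symmetry, so does $\omega\mapsto(d',c')$.

It remains to compare the optima, which are given by $x^*=\alpha\sum_jc_j/(N-\sum_jd_j)$. Replacing $(d,d',\tau)$ by $(\sigma d,\sigma d',\sigma^{2N-1}\tau)$ replaces $\chi(z)$ by $\sigma^N\chi(z/\sigma)$ and $P(z)$ by $\sigma^{N-1}P(z/\sigma)$, and similarly for $\chi'$ and $P'$. This leaves $c$ and $c'$ unchanged. If the two optima were identically equal, then for all $\sigma$

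$$\Big(\sum_jc_j\Big)\Big(N-\sigma\sum_jd'_j\Big)=\Big(\sum_jc'_j\Big)\Big(N-\sigma\sum_jd_j\Big).$$

This gives $\sum_jc_j=\sum_jc'_j$, and then $\big(\sum_jc_j\big)\sum_j(d_j-d'_j)\equiv0$. But the first factor is not identically zero, by the Jacobian property. Neither is the second, since $N\geq2$. So the optima differ generically.

All the required conditions are generic, so they hold at some real $\omega$ with $|d_j|,|d'_j|<1$ for all $j$. The inverse function theorem at that point gives $\Omega$, $\Omega'$ and the diffeomorphism. □

*Remark 4:* The two matrices may have the same first row, so knowing its own weights does not help agent 1. If it is then a leaf and $d_1\neq 0$, the messages it receives are determined by its record. In that case the lower bound applies to everything it observes.

## V. IMPACT OF QUANTISED COMMUNICATION

Theorem 2 assumes exact real arithmetic. The degree bound in Corollary 1 shows that polynomial precision is enough for random rational data.

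**Theorem 4:** *Let $\mathcal W$ be a finite family of $N\times N$ weight matrices and let $0<\alpha<2$. Suppose that $\alpha$ and all the weights are multiples of $1/q$ for an integer $q$. Fix $W\in\mathcal W$, and draw all $-a_j$ and $c_j$ independently and uniformly from $\{1/M,2/M,\dots,1\}$. Suppose that each value entering the weighted averages in (1) is altered by at most*

$$\eta=\frac{(q^2M)^{-2N}}{6N}.$$

*Then, with probability at least $1-(|\mathcal W|\,N!+N^2)/M$, agent 1 can determine the instance up to relabelling from $a_1$ and its first $2N$ perturbed iterates. A uniform quantiser with $O(N\log(2qM))$ bits per message achieves this precision.*

*Proof:* The unperturbed iterates satisfy $x(k)\in(q^2M)^{-k}\mathbb Z^N$. Since $\|B\|_\infty\le1$, the perturbed iterates differ from them by at most $k\eta$. For $k\le2N$, this is at most one third of $(q^2M)^{-2N}$. Rounding therefore recovers the exact record.

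The proof of Theorem 2(i) needs only that $\det H_N\prod_{W'\in\mathcal W}g_{W,W'}\ne0$. Since $s_k$ has degree at most $k+1$ in $(a,c)$, this nonzero polynomial has degree at most $N^2+|\mathcal W|\,N!$. The Schwartz–Zippel lemma [15] bounds the probability that it vanishes by its degree divided by $M$.

Finally, all values up to time $2N$ have modulus at most $2N(2+\eta)\le5N$. A uniform quantiser of step $2\eta$ on $[-5N,5N]$ has the stated size. □

Consider the PD weights $I-L/\bar N$, with a fixed rational $\alpha$ and a known $\bar N$ polynomial in $N$. Then $|\mathcal W|\le2^{N(N-1)/2}$. To obtain failure probability at most $\zeta$, take $M=\lceil(|\mathcal W|\,N!+N^2)/\zeta\rceil$. This requires $O(N^3+N\log(1/\zeta))$ bits per message.

## VI. ILLUSTRATIVE EXAMPLE: A CONVOY

Consider three vehicles with $\bar N=4$. Vehicle 1 is linked to both of the others but receives only the weighted sum of their values. It does not know whether they are linked to each other.

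Put $E_k=4^k\gamma_k$, $\sigma=d_2+d_3$ and $p=d_2d_3$. The principal minors of the two candidate matrices give

| Link $\{2,3\}$ | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|
| absent | $2d_1+3\sigma$ | $5d_1\sigma+9p$ | $12d_1p$ |
| present | $2d_1+2\sigma$ | $3d_1\sigma+3p$ | $4d_1p$ |

Whenever $d_1\sigma\neq0$, the quantity

$$\kappa=\frac{E_2-3E_3/(4d_1)}{d_1(E_1-2d_1)}$$

equals $5/3$ if the link is absent and $3/2$ if it is present, whatever the other utilities are.

For instance, let the link be absent, with $\alpha=0.1$, $a=(-1,-2,-4)$ and preferred velocities $-c_j/a_j$ equal to $10$, $12$ and $15$. Six iterates give the polynomial

$$z^3-1.5z^2+0.66375z-0.081.$$

Extrapolation as in [1] returns the limit $12.77$, to two decimals. The same polynomial, together with $d_1=0.9$, gives $\kappa=5/3$, $\sigma=1.4$ and $p=0.48$. Vehicle 1 concludes that the link is absent and that $\{d_2,d_3\}=\{0.8,0.6\}$. A linear solve then gives $c$, and hence the true optimum $94/7\approx13.43$.

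## VII. CONCLUSION

We studied the information carried by the recurrence that an agent fits in finite-time distributed quadratic optimisation. For positive definite weights from a known countable family, zero initial values and almost all utilities, the first $2N$ iterates of one agent determine the network and every utility, up to relabelling. Fewer iterates do not suffice once two different networks of that size are possible. For random data on a fine grid, identification persists under quantisation to polynomially many bits.

In this setting, the bias of the constant step-size method is therefore not a loss of information, and keeping the topology secret gives no information-theoretic privacy. We have not treated indefinite or nonsymmetric weights. Whether the decoding can be done in polynomial time also remains open.

## REFERENCES

[1] B. V. Philip, T. Alpcan, J. Jin, and M. Palaniswami, "Information constrained and finite-time distributed optimisation algorithms," in *Proc. 56th IEEE Conf. on Decision and Control*, 2017.

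[2] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, pp. 1835–1854, 2016.

[3] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conf.*, 2007, pp. 711–716.

[4] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, and J. Gonçalves, "Decentralised minimum-time consensus," *Automatica*, vol. 49, no. 5, 2013.

[5] A. Mauroy and J. Hendrickx, "Spectral identification of networks using sparse measurements," *SIAM J. Appl. Dyn. Syst.*, vol. 16, no. 1, 2017.

[6] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," in *Proc. ICML*, 2024, arXiv:2402.10001.

[7] D. Pasquini, M. Raynal, and C. Troncoso, "On the (in)security of peer-to-peer decentralized machine learning," in *Proc. IEEE Symp. on Security and Privacy*, 2023, arXiv:2205.08443.

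[8] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Topology identification of heterogeneous networks: Identifiability and reconstruction," *Automatica*, vol. 123, 2021, arXiv:1909.11054.

[9] E. Blåsten, H. Isozaki, M. Lassas, and J. Lu, "Gel'fand's inverse problem for the graph Laplacian," arXiv:2101.10026, 2021.

[10] S. Friedland, "On inverse multiplicative eigenvalue problems for matrices," *Linear Algebra Appl.*, vol. 12, pp. 127–137, 1975.

[11] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, pp. 15–51, 1977.

[12] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019.

[13] W. N. Anderson and T. D. Morley, "Eigenvalues of the Laplacian of a graph," *Linear and Multilinear Algebra*, vol. 18, pp. 141–145, 1985.

[14] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, pp. 239–277, 1983.

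[15] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, pp. 701–717, 1980.
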